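\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\hh}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\TL}{\Theta_{\mathrm L}}
\newcommand{\TS}{\Theta_{\mathrm S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Low-rank matrix recovery with the oracle property via complex sample weights, with application to errors-in-variables matrix regression}
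\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $d\times d$ matrix of rank at most $r$ and bounded Frobenius norm from $N$ noisy linear measurements. The covariates are Gaussian with a well-conditioned but unknown covariance. They may be observed with additive noise of known covariance, or with entries missing at a known rate. We construct a polynomial-time nonconvex estimator with the following oracle property. If $N\ge Crd$ (for missing data, $N\ge rd\log^2d$) and the nonzero singular values exceed $C\sqrt{d/N}$, then every fixed linear functional is estimated at the dimension-free rate $N^{-1/2}$, and the spectral norm error has the optimal order $\sqrt{d/N}$. If both conditions hold with a diverging margin and the response noise does not vanish, functionals with a nonvanishing tangential component are asymptotically normal, with variance within any prescribed factor of the oracle variance. When $N=o(d^2)$ the threshold is sharp up to a constant: if the singular values are only known to exceed $c\sqrt{d/N}$, no estimator attains the rate $N^{-1/2}$. The method is a thresholding iteration run with complex sample weights whose power sums vanish.
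\end{abstract}

\section{Introduction}\label{sec-intro}

In low-rank matrix recovery one seeks a matrix $\Theta^*\in\R^{d\times d}$ of rank at most $r\ll d$ from observations
\begin{equation}\label{eq-model}
y_i=\ip{X_i}{\Theta^*}+\epsilon_i,\qquad i=1,\dots,N.
\end{equation}
Fitting under a rank constraint is intractable in general, so the standard approach penalizes the squared loss by the nuclear norm \cite{RFP}. For well-conditioned Gaussian designs and $N\gtrsim rd$, this gives the minimax Frobenius error $\sqrt{rd/N}$ \cite{CP,NW}; see \cite{MZ} for recent sharp guarantees.

The nuclear norm shrinks all singular values, including the large ones. The SCAD and MCP penalties \cite{FL,Zhang} were designed to avoid such shrinkage. In sparse regression they have the \emph{oracle property}: coefficients above the noise level are estimated at the rate $N^{-1/2}$ and are asymptotically normal, although the design covariance is unknown \cite{FL,LW17}. Gui, Han and Gu \cite{GHG} sought a matrix analogue for global minimizers. Li and Wu \cite{LiWu}, whose paper is our starting point, sought one for all stationary points and for corrupted covariates. They separate the $r_1$ singular values above a threshold from the $r_2$ nonzero ones below it, and state a Frobenius bound of order
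\begin{equation}\label{eq-claim}
\sqrt{\frac{r_1\log r_1}{N}}+\sqrt{\frac{r_2d\log d}{N}}.
\end{equation}

Such a bound cannot hold in that norm; see Theorem \ref{thm-lower}(i). Its derivation keeps the two diagonal blocks of the error and drops the off-diagonal blocks, which contain $2r(d-r)$ of the parameters. However, the question behind \eqref{eq-claim} remains. Does a strong signal give dimension-free accuracy in each fixed direction, and how strong must it be?

The results we know do not answer this for an unknown covariance. Limit distributions are available for isotropic or nearly isometric designs \cite{CK,Xia19} and for matrix completion with uniform sampling \cite{CFMY,XY}. The spectral norm rate $\sqrt{d\log d/N}$ was obtained in \cite{Xia14} for isotropic designs under conditions that include $N\gtrsim r^2d$. Debiasing by an approximate inverse of the sample covariance \cite{JM} has been carried over to matrices \cite{CLR,YN,PWLL}. Without further structure, its usual remainder is a spectral norm error $\sqrt{d/N}$ times a nuclear norm error $r\sqrt{d/N}$. This product is below $N^{-1/2}$ only when $N\gg r^2d^2$, which is more than the number of entries.

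This paper answers the question. We assume that $\nF{\Theta^*}$ is bounded and that the design is Gaussian and well conditioned. For $N\ge Crd$ and a threshold of order $\sqrt{d/N}$, we construct a polynomial-time estimator such that, for each fixed $H$ with $\nF H=1$,
\begin{equation}\label{eq-intro}
|\ip{H}{\hat\Theta-\Theta^*}|=O_{\Pb}\left(\frac1{\sqrt N}+\sqrt{\frac{r_2d}{N}}\right).
\end{equation}
The first term has sub-Gaussian tails. Hence, when $r_2=0$, the error has spectral norm $O(\sqrt{d/N})$, and its compression to the true singular subspaces has spectral norm $O_{\Pb}(\sqrt{r/N})$. We also obtain a linear expansion, which gives asymptotic normality with nearly the oracle variance; see Theorem \ref{thm-main} and Corollaries \ref{cor-rate} and \ref{cor-clt}. The threshold cannot be lowered by more than a constant when $N=o(d^2)$; see Theorem \ref{thm-lower}.

Furthermore, these results cover both errors-in-variables models of \cite{LW12,LiWu}: additive noise of known covariance and, when $N\ge rd\log^2d$, entries missing at a known rate. To our knowledge they are new even for error-free covariates.

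The difficulty is bias. The rank constraint makes the estimate a nonlinear function of the noise, and the means of the higher-order terms depend on a covariance that cannot be learned when $N\ll d^2$. We cancel these means without estimating them, by giving the observations complex weights with
\[
\sum_i w_i=1,\qquad \sum_iw_i^2=\dots=\sum_iw_i^k=0,\qquad k\approx\log_2d .
\]
Every homogeneous polynomial of degree $1,\dots,k$ in the weighted noise then has mean zero, whatever the noise distribution. Complex variables were used by Stefanski \cite{Stef,NS} to remove the bias caused by Gaussian noise of known variance, and complex step sizes cancel error terms in numerical integration \cite{CCDV}. Our construction of the weights is modelled on the zeros of the truncated exponential series \cite{Sz}. For a different approach to higher-order bias reduction, see \cite{KZ}.

Sect.\ \ref{sec-setup} defines the estimator and the regularity conditions. Sect.\ \ref{sec-main} proves the general theorem. Sect.\ \ref{sec-conse} applies it to errors-in-variables matrix regression and gives the lower bounds, and Sect.\ \ref{sec-con} concludes.

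We use the following notation. For complex matrices, $\bar A$, $A^\top$ and $A^\hh$ are the conjugate, the transpose and the conjugate transpose, and $\ip AB=\operatorname{tr}(A^\hh B)$. The entrywise product is $\odot$. Put
\[
\|A\|_{(q)}=\Big(\sum_{j\le q}\sigma_j(A)^2\Big)^{1/2}=\sup\{|\ip HA|:\rank H\le q,\ \nF H\le1\}.
\]
We write $|A|=\|A\|_{(r)}$, where $1\le r\le d$. Its dual norm $|A|_*$ is the infimum of $\sum_a\nF{A_a}$ over all decompositions of $A$ into matrices $A_a$ of rank at most $r$. Thus $\nop A\le|A|\le\nF A\le|A|_*$, and the last three agree when $\rank A\le r$. Throughout, $\delta=\sqrt{d/N}$. Constants $C,c,d_0$ depend only on the parameters $K$ and $\vartheta$ introduced below, and we always take $d\ge d_0$. Unnumbered constants may change from line to line.

\section{Problem setup}\label{sec-setup}

\subsection{General nonconvex estimator}

The data are i.i.d.\ pairs $(\Gamma_i,\Upsilon_i)$, where $\Gamma_i$ is a linear operator on $\R^{d\times d}$ and $\Upsilon_i\in\R^{d\times d}$. They satisfy
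\[
\E\Gamma_i=\Sigma,\qquad \E\Upsilon_i=\Sigma\Theta^*,
\]
where $\Sigma$ is unknown and symmetric, with eigenvalues in $[K^{-1},K]$ for a known $K\ge1$. For error-free covariates, $\Gamma_iB=\ip{X_i}BX_i$ and $\Upsilon_i=y_iX_i$. Real operators act on complex matrices by complex linearity.

Fix $\vartheta>0$, the tolerated relative increase in variance, and let $k=\lceil\log_2d\rceil+1$.

\begin{Lemma}\label{lem-w}
For $N\ge d$ there are complex numbers $w_1,\dots,w_N$ such that
\[
\sum_iw_i=1,\qquad \sum_iw_i^j=0\quad(2\le j\le k),\qquad |w_i|\le\frac CN,
\]
and $\varsigma^2:=N\sum_i(\re w_i)^2\in[1,1+\vartheta]$. If $V_1,\dots,V_N$ are i.i.d.\ centered real random vectors with finite moments, then $\E\,p(\sum_iw_iV_i)=0$ for every homogeneous polynomial $p$ of degree between $1$ and $k$.
\end{Lemma}

\begin{proof}
Let $\ell\ge1$ be an integer and $f(t)=e^{2t}/(1+2t+2t^2)$. In this proof $c$ and $C$ are absolute until $\ell$ is fixed. Since $\log f(t)=O(|t|^3)$ for $|t|\le1/2$, we have $|\ell\log f|\le1/4$ on the disc of radius $\varrho=c\ell^{-1/3}$. Write the Taylor polynomial of $f^{\ell k}$ of degree $k$ as $\prod_{a=1}^k(1+\omega_at)$. For $|t|\le\varrho/4$, Cauchy's estimate bounds the Taylor remainder by
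\[
e^{k/4}4^{-k}/3<e^{-k/4}\le|f(t)|^{\ell k}.
\]
So the polynomial has no zero there, and $|\omega_a|\le C\ell^{1/3}$.

Add to this list $\ell k$ copies of each of $1\pm\sqrt{-1}$. The resulting $(2\ell+1)k$ numbers satisfy $\prod_a(1+\omega_at)=e^{2\ell kt}+O(t^{k+1})$. Taking logarithms shows that their sum is $2\ell k$ and that their power sums of orders $2,\dots,k$ vanish. Let $n=\lfloor N/((2\ell+1)k)\rfloor$. Assign each weight $\omega_a/(2\ell kn)$ to $n$ observations, and give the remaining observations weight zero. Then
\[
1\le\varsigma^2\le\Big(1+\frac1{2\ell}\Big)\Big(1+\frac1n\Big)\big(1+C\ell^{-1/3}\big).
\]
This is at most $1+\vartheta$ once $\ell$, and then $d_0$, are large enough.

Finally, a joint cumulant of order $j$ of $\sum_iw_iV_i$, taken without conjugates, equals $\sum_iw_i^j$ times the same cumulant of $V_1$. It vanishes for $1\le j\le k$, and hence so do the moments of these orders.
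\end{proof}

Put $\hat\Gamma=\sum_iw_i\Gamma_i$, $\hat\Upsilon=\sum_iw_i\Upsilon_i$ and $\mu=1/(20K^2)$. The functions
\[
\eta_\lambda(x)=\min\{x,(1+\mu)(x-\lambda)_+\},\qquad \clip_a(x)=\min\{x,a\}
\]
act on a complex matrix through its singular values. The first is the thresholding rule of MCP. It vanishes below $\lambda$ and is the identity above $(1+\mu)\lambda/\mu$. Given $\Theta$, set $Q=\clip_\lambda(\Theta)/\lambda$ and
\[
E_1(\Theta)=\clip_\mu\big(\overline{QQ^\hh}-QQ^\hh\big),\qquad E_2(\Theta)=\clip_\mu\big(\overline{Q^\hh Q}-Q^\hh Q\big).
\]
Starting from $\Theta^{(0)}=0$, and with $\lambda_t=\max\{\lambda,(1-\mu)^t\}$, iterate
\begin{equation}\label{eq-alg}
\begin{aligned}
Y^{(t)}&=\Theta^{(t)}+K^{-1}\big(I+E_1(\Theta^{(t)})\big)\big(\hat\Upsilon-\hat\Gamma\Theta^{(t)}\big)\big(I+E_2(\Theta^{(t)})\big),\\
\Theta^{(t+1)}&=\eta_{\lambda_t}(Y^{(t)}).
\end{aligned}
\end{equation}
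The estimator is $\hat\Theta=\re\Theta^{(T)}$, with $T=\lceil2\mu^{-1}\log N\rceil$. It does not use $r$ or $\Sigma$. Each step needs one pass through the data and four singular value decompositions.

With real weights, $E_1$ and $E_2$ would vanish, and \eqref{eq-alg} would be proximal gradient descent for MCP with decreasing thresholds, in the spirit of \cite{WLZ}. The complex singular value decomposition imposes orthogonality relations that involve conjugates, and Lemma \ref{lem-w} does not cover conjugates. The factors $I+E_1$ and $I+E_2$ remove them.

\subsection{Regularity conditions}

Write $\xi_i=\Upsilon_i-\Gamma_i\Theta^*$. In both assumptions, $H$ and $B$ are real with Frobenius norm at most one.

\begin{Assumption}\label{as-mom}
We have $\rank\Theta^*\le r$ and $\nF{\Theta^*}\le K$. For all $H$ and $B$, the variables $\ip H{\xi_i}$ and $\ip H{(\Gamma_i-\Sigma)B}$ have sub-exponential norm at most $K$.
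\end{Assumption}

\begin{Assumption}\label{as-lip}
The sample is a function of a standard Gaussian vector $g$. There is a set $\G$ of probability at least $1-e^{-3\log^2d}$ such that, for all $g,g'\in\G$ and all $H,B$ of rank at most $r$,
\[
\sum_i|\ip H{(\Gamma_i-\Gamma_i')B}|+\sum_i|\ip H{\Upsilon_i-\Upsilon_i'}|\le K\sqrt N\,\|g-g'\|_2 .
\]
Here primes denote evaluation at $g'$.
\end{Assumption}

Both assumptions are in force until the end of Sect.\ \ref{sec-main}, together with $N\ge rd$. The weighted noise is
\[
\Xi=\sum_iw_i\xi_i=\hat\Upsilon-\hat\Gamma\Theta^*,\qquad \Lambda=\sum_iw_i(\Gamma_i-\Sigma)=\hat\Gamma-\Sigma .
\]
We close this section with three technical lemmas.

\begin{Lemma}\label{lem-dev}
There is $C_1$ with the following properties. Let $\chi\ge1$ be the least number such that
\[
|\Xi|\le C_1\chi\sqrt r\,\delta,\qquad |\Lambda B|\le C_1\chi\sqrt r\,\delta\,|B|_*\quad\text{for all complex }B .
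\]
Then $\Pb(\chi>t)\le e^{-td}$ for $t\ge1$. Moreover, for $g,g'\in\G$,
\[
|\Xi-\Xi'|\le C_1\frac{\|g-g'\|_2}{\sqrt N},\qquad |(\Lambda-\Lambda')B|\le C_1|B|_*\frac{\|g-g'\|_2}{\sqrt N}.
\]
\end{Lemma}

\begin{proof}
The real and imaginary parts of a complex matrix of rank $r$ have rank at most $2r$. So it suffices to bound $\ip H\Xi$ and $\ip H{\Lambda B}$ for real $H,B$ of rank at most $r$ and unit norm. For a fixed pair, Bernstein's inequality bounds both by $C(\sqrt{u/N}+u/N)$ outside an event of probability $Ce^{-u}$.

These matrices have a $1/8$-net of size at most $72^{(2d+1)r}$ \cite[Lemma 3.1]{CP}. An approximation error is a sum of two matrices of rank at most $r$ and norm at most $1/8$. Hence the supremum is at most twice the maximum over the net. Taking $u=Ctrd$ proves the first claim. The second follows from Assumption \ref{as-lip} and $|w_i|\le C/N$.
\end{proof}

\begin{Lemma}\label{lem-conc}
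Let $F(g)$ be real with mean zero, and let it be $L$-Lipschitz on a set $\Ev$ with $\Pb(\Ev)\ge1/2$. If $\|F\|_{L^2}\Pb(\Ev^c)^{1/2}\le L$, then
\[
\Pb\big(\Ev\cap\{|F|>6L\sqrt t\}\big)\le2e^{-t}\qquad(t\ge1).
\]
\end{Lemma}

\begin{proof}
Extend $F$ from $\Ev$ to an $L$-Lipschitz function $\tilde F$ on the whole space. The Gaussian Poincar\'e inequality gives
\[
|\E\tilde F|\,\Pb(\Ev)\le|\E F1_{\Ev}|+\E|\tilde F-\E\tilde F|\le|\E F1_{\Ev^c}|+L\le2L .
\]
So $|\E\tilde F|\le4L$. By Gaussian concentration, $|\tilde F-\E\tilde F|>L\sqrt{2t}$ has probability at most $2e^{-t}$.
\end{proof}

\begin{Lemma}\label{lem-thr}
If $\eta_\lambda(Y)-\eta_\lambda(Y')$ has rank at most $q$, then
\[
\nF{\eta_\lambda(Y)-\eta_\lambda(Y')}\le(1+\mu)\|Y-Y'\|_{(q)}.
\]
For $a=1,2$ we have $\nop{E_a(\Theta)}\le\mu$ and $\nF{E_a(\Theta)-E_a(\Theta')}\le4\nF{\Theta-\Theta'}/\lambda$.
\end{Lemma}

\begin{proof}
Let $h(Y)=\sum_j\int_0^{\sigma_j(Y)}\eta_\lambda$. An even convex function summed over the singular values is a convex function of the matrix, and its gradient acts through the singular values \cite{Lewis}. Since $0\le\eta_\lambda'\le1+\mu$, both $h$ and $\frac{1+\mu}2\nF{\cdot}^2-h$ are convex, and $\nabla h=\eta_\lambda$. Co-coercivity of such gradients \cite[Theorem 2.1.5]{Nest} gives
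\[
\nF{\eta_\lambda(Y)-\eta_\lambda(Y')}^2\le(1+\mu)\re\ip{\eta_\lambda(Y)-\eta_\lambda(Y')}{Y-Y'},
\]
which proves the first claim. For the second, $\clip_a$ is the projection onto a convex set and so is $1$-Lipschitz, and $\nop Q\le1$.
\end{proof}

\section{Main results}\label{sec-main}

Let $\nu=3\lambda/\mu$. Split the singular value decomposition as $\Theta^*=\TL+\TS$, where $\TL$ contains the $r_1$ singular values that are at least $\nu$, and $\TS$ contains the other $r_2$ nonzero ones. Put
\[
s=\sigma_{r_1}(\TL),\qquad \theta=\sqrt r\,\delta+\delta/s .
\]
If $r_1=0$, terms containing $s$ are omitted. Choose real orthonormal bases in which $\TL=\left(\begin{smallmatrix}S&0\\0&0\end{smallmatrix}\right)$ with $S$ diagonal of size $r_1$, and partition all matrices accordingly. The tangent space at $\TL$ consists of the matrices whose $(2,2)$ block vanishes. Let $\Pi$ be the orthogonal projection onto it, and let $\A=(\Pi\Sigma\Pi)^+$ be the pseudoinverse.

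We first construct a matrix $\TL+\Delta$ of rank $r_1$ whose residual $R$ is orthogonal to it in the conjugate-free sense. We then show that the iteration approaches this matrix. Consider the following system in $x=(\Delta,R,L,M)$:
\begin{subequations}\label{eq-sys}
\begin{gather}
R+\Sigma\Delta=\Xi-\Lambda\Delta,\label{sys1}\\
\Delta_{22}=L\Delta_{12},\label{sys2}\\
R_{11}=-L^\top R_{21},\qquad R_{12}=-L^\top R_{22},\qquad R_{21}=-R_{22}M^\top,\label{sys3}\\
LS-\Delta_{21}=-L\Delta_{11},\qquad SM-\Delta_{12}=-\Delta_{11}M.\label{sys4}
\end{gather}
\end{subequations}
Every solution satisfies
\begin{equation}\label{eq-geom}
\TL+\Delta=\begin{pmatrix}I\\L\end{pmatrix}(S+\Delta_{11})\begin{pmatrix}I&M\end{pmatrix},\qquad
\begin{pmatrix}I&L^\top\end{pmatrix}R=0,\qquad R\begin{pmatrix}I\\M^\top\end{pmatrix}=0 .
\end{equation}
We use a strong norm and a weak norm:
\begin{align*}
\|x\|&=|\Delta|_*+|R|+s\nF L+s\nF M,\\
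\|x\|_o&=\nop\Delta+\nop R+s\nop L+s\nop M\le\|x\| .
\end{align*}

\begin{Lemma}\label{lem-quad}
The system \eqref{eq-sys} is equivalent to
\[
x=\Psi(x):=\A_0(\Xi-\Lambda\Delta)+\B(x,x),
\]
where $\A_0$ is complex linear, $\B$ is complex bilinear, and neither is random. The first component of $\A_0a$ is $\A a$, and
\[
\|\A_0a\|\le C|a|,\qquad \|\B(x,x')\|\le\frac Cs\min\{\|x\|\,\|x'\|_o,\ \|x\|_o\|x'\|\}.
\]
\end{Lemma}

\begin{proof}
The left sides of \eqref{eq-sys} are linear in $x$. Call the right sides $a$, $b$, $c$ and $(e,f)$, and regard $b$ and $c$ as $d\times d$ matrices with $\Pi b=0$ and $\Pi c=c$. The linear system has the unique solution
\begin{gather*}
\Delta=b+\A(a-c-\Sigma b),\qquad R=a-\Sigma\Delta,\\
L=(\Delta_{21}+e)S^{-1},\qquad M=S^{-1}(\Delta_{12}+f).
\end{gather*}
Tangent matrices have rank at most $2r$. So $\nF{\Pi a}\le\sqrt2|a|$, and $|D|_*\le\sqrt2\nF D$ for tangent $D$. Therefore
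\[
\|x\|\le C(|a|+|b|_*+\nF c+\nF e+\nF f).
\]
Each block of $b,c,e,f$ is a product of $L$, $M$ or a transpose of these with a block $Y$ of $\Delta$ or $R$. Such a product has rank at most $r$. It satisfies $\nF{LY}\le\min\{\nF L\nop Y,\nop L|Y|\}$, and likewise in the other cases.
\end{proof}

Expand the solution formally in powers of the noise. This gives $x_j=(\Delta_j,R_j,L_j,M_j)$ with
\begin{equation}\label{eq-rec}
x_1=\A_0\Xi,\qquad x_j=-\A_0\Lambda\Delta_{j-1}+\sum_{a=1}^{j-1}\B(x_a,x_{j-a}).
\end{equation}
Each $x_j$ is a homogeneous polynomial of degree $j$ in the entries of $(\Xi,\Lambda)$. So Lemma \ref{lem-w} yields
\begin{equation}\label{eq-zero}
\E x_j=0\qquad(1\le j\le k).
\end{equation}

The strong norm of the noise is of order $\sqrt r\,\delta$, which may be far larger than $s$. It therefore cannot make the expansion converge. The next lemma uses \eqref{eq-zero} to gain a factor $\sqrt r$ in the weak norm at every order.

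\begin{Lemma}\label{lem-exp}
There are $c_2$ and $C_2$, not depending on $\lambda$, such that if $\theta\le c_2$, then there is an event $\Ev\subseteq\{\chi=1\}$ with $\Pb(\Ev^c)\le e^{-2\log^2d}$ and the following properties.
\begin{enumerate}[\rm(i)]
\item On $\Ev$ the system \eqref{eq-sys} has a solution $x^\circ=(\Delta^\circ,R^\circ,L^\circ,M^\circ)$ with
\[
\|x^\circ\|\le C_2\sqrt r\,\delta,\qquad\|x^\circ\|_o\le C_2\delta,\qquad\Big\|x^\circ-\sum_{j\le k}x_j\Big\|\le\frac{C_2\theta}{\sqrt N}.
\]
\item For each real $H$ with $\nF H=1$ and each $t\ge1$, both of the events
\[
\Ev\cap\Big\{|\ip H{\re\Delta_1}|>C_2\sqrt{t/N}\Big\},\qquad
\Ev\cap\Big\{\Big|\sum_{j=2}^k\ip H{\re\Delta_j}\Big|>C_2\theta\sqrt{t/N}\Big\}
\]
have probability at most $2e^{-t}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By Lemmas \ref{lem-dev} and \ref{lem-quad} there is a constant $A\ge1$ such that $\|x_1\|\le A\chi\sqrt r\,\delta$ everywhere, and $x_1$ is $A/\sqrt N$-Lipschitz on $\G$. Let $A'$ be a large absolute multiple of $A$. Let $\gamma=C_3\theta$, where $C_3$ is large in terms of $A'$, and choose $c_2$ so that $\gamma\le1/2$. The numbers $\alpha_j=\gamma^{j-1}/j^2$ satisfy
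\begin{equation}\label{eq-alpha}
\alpha_{j-1}\le\frac{4\alpha_j}\gamma,\qquad\sum_{a=1}^{j-1}\alpha_a\alpha_{j-a}\le\frac{7\alpha_j}\gamma\qquad(j\ge2).
\end{equation}

\emph{Step 1: a crude bound.} We claim that $\|x_j\|\le A\delta\alpha_j(\chi\sqrt r)^j$ everywhere. This holds for $j=1$. If it holds below $j$, then \eqref{eq-rec}, \eqref{eq-alpha} and $\|\cdot\|_o\le\|\cdot\|$ give the claim for $j$ with the extra factor $C(\delta+A\delta/s)/\gamma$, which is at most one.

Lemma \ref{lem-dev} gives $\|\chi\|_{L^{2k}}\le C$. Since $r\le d$ and $k\le\log_2d+2$, for $j\le k$ we obtain
\begin{equation}\label{eq-crude}
(\E\|x_j\|^2)^{1/2}\le\frac{A\alpha_j}{\sqrt N}\sqrt d\,(C\sqrt d)^k\le\frac{A\alpha_j}{\sqrt N}e^{\log^2d}.
\end{equation}

\emph{Step 2: induction on the order.} Let $\Ev_0=\G\cap\{\chi=1\}$. We construct $\Ev_0\supseteq\Ev_1\supseteq\dots\supseteq\Ev_k$ with $\Pb(\Ev_{j-1}\setminus\Ev_j)\le e^{-d}$ such that
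\begin{align}
\|x_j\|&\le A\alpha_j\sqrt r\,\delta&&\text{on }\Ev_{j-1},\label{ind-a}\\
\|x_j-x_j'\|&\le A\alpha_j\|g-g'\|_2/\sqrt N&&\text{for }g,g'\in\Ev_{j-1},\label{ind-b}\\
\|x_j\|_o&\le A'\alpha_j\delta&&\text{on }\Ev_j.\label{ind-c}
\end{align}
Each $\Ev_j$ then fails with probability at most $e^{-3\log^2d}+(k+1)e^{-d}\le e^{-2\log^2d}$.

The bounds \eqref{ind-a} and \eqref{ind-b} hold for $j=1$. Let $j\ge2$, and suppose that all three bounds hold below $j$. In each bilinear term of \eqref{eq-rec}, estimate one factor in the weak norm. On $\Ev_{j-1}$ this gives
\[
\|x_j\|\le A\sqrt r\,\delta\Big(C\sqrt r\,\delta\,\alpha_{j-1}+\frac{CA'\delta}s\sum_a\alpha_a\alpha_{j-a}\Big).
\]
By \eqref{eq-alpha} and the choice of $C_3$, the bracket is at most $\alpha_j$. This proves \eqref{ind-a}. Next,
\begin{align*}
x_j-x_j'={}&-\A_0(\Lambda-\Lambda')\Delta_{j-1}-\A_0\Lambda'(\Delta_{j-1}-\Delta_{j-1}')\\
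&+\sum_a\big[\B(x_a-x_a',x_{j-a})+\B(x_a',x_{j-a}-x_{j-a}')\big].
\end{align*}
Apply Lemma \ref{lem-dev} to the first two terms. In the sum, use the strong norm for the differences and the weak norm for the other factors. The result is $A\|g-g'\|_2/\sqrt N$ times a bracket of the same form, which proves \eqref{ind-b}.

It remains to derive \eqref{ind-c}, for any $j\ge1$. Let $Y$ be one of $\Delta_j,R_j,sL_j,sM_j$, and let $u,v$ be complex unit vectors. The function $F=\re(u^\hh Yv)$ has mean zero by \eqref{eq-zero}. It is $A\alpha_j/\sqrt N$-Lipschitz on $\Ev_{j-1}$ by \eqref{ind-b}. By \eqref{eq-crude} it meets the last hypothesis of Lemma \ref{lem-conc}. Apply that lemma with $t$ a large absolute multiple of $d$, and take a union bound over $1/4$-nets of the two spheres. This gives \eqref{ind-c} outside a subset of $\Ev_{j-1}$ of probability at most $e^{-d}$. We let $\Ev_j$ be the rest of $\Ev_{j-1}$.

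\emph{Step 3: conclusion.} Set $\Ev=\Ev_k$. Since $\alpha_1=1$ and $\sum_{j\ge2}\alpha_j\le\gamma$, part (ii) follows from \eqref{eq-zero}, \eqref{eq-crude}, \eqref{ind-b} and Lemma \ref{lem-conc}.

For (i), put $\tilde x=\sum_{j\le k}x_j$. On $\Ev$ we have $\|\tilde x\|\le2A\sqrt r\,\delta$ and $\|\tilde x\|_o\le2A'\delta$. Also
\[
\Psi(\tilde x)-\tilde x=-\A_0\Lambda\Delta_k+\sum_{a,b\le k,\ a+b>k}\B(x_a,x_b).
\]
By \eqref{ind-a}, \eqref{ind-c} and the choice of $C_3$, the strong norm of this defect is at most $A\sqrt r\,\delta\gamma^k$. Since $\gamma^{k-1}\le1/d$, that is at most $A\gamma/\sqrt N\le\delta/2$.

On the ball $\|x-\tilde x\|\le\delta$, the weak norm is at most $(2A'+1)\delta$. So $\Psi$ is Lipschitz there in the strong norm, with constant $C(\sqrt r\,\delta+A'\delta/s)\le\gamma\le1/2$. Hence $\Psi$ maps the ball into itself, and it has a fixed point within $2A\gamma/\sqrt N$ of $\tilde x$.
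\end{proof}

The matrix $\Theta^\circ=\TL+\Delta^\circ$ was built from knowledge of $\TL$. The next lemma shows that the iteration, which has no such knowledge, approaches it.

\begin{Lemma}\label{lem-alg}
There are $C_0$ and $C$ such that, if $\lambda=C_0\delta$ and $N\ge Crd$, then $\theta\le c_2$ and on $\Ev$
\[
\nF{\Theta^{(T)}-\Theta^\circ}\le C\nF\TS+CN^{-10}.
\]
If $r_2=0$, then also $\rank\Theta^{(T)}=r_1$ on $\Ev$.
\end{Lemma}

\begin{proof}
Since $s\ge\nu=3C_0\delta/\mu$, we can take $C_0\ge16C_2/\mu$ so large that $\delta/s\le c_2/2$. Then $\theta\le c_2$ when $N/(rd)$ is large.

\emph{Step 1: the fixed point.} By \eqref{eq-geom} and $\nop{\Delta^\circ}\le C_2\delta$, the matrix $\Theta^\circ$ has rank $r_1$, and its nonzero singular values exceed $(1+\mu)\lambda/\mu$. So at $\Theta=\Theta^\circ$ the matrices $P_1=QQ^\hh$ and $P_2=Q^\hh Q$ are the orthogonal projections onto the ranges of $\Theta^\circ$ and $(\Theta^\circ)^\hh$. In spectral norm they lie within $\max\{\nop{L^\circ},\nop{M^\circ}\}\le\mu/2$ of the real matrix $\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$. Hence the outer clipping is inactive, and $E_a^\circ:=E_a(\Theta^\circ)=\bar P_a-P_a$.

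The last two relations in \eqref{eq-geom} say that $\bar P_1R^\circ=0$ and $R^\circ\bar P_2=0$. Consequently
\[
Y^\circ:=\Theta^\circ+K^{-1}(I+E_1^\circ)R^\circ(I+E_2^\circ)=\Theta^\circ+K^{-1}(I-P_1)R^\circ(I-P_2).
\]
The two summands on the right have orthogonal row and column spaces, and the second has spectral norm at most $\lambda/2$. Thus $\eta_{\lambda_t}(Y^\circ)=\eta_{\lambda_t}(\Theta^\circ)$. This matrix equals $\Theta^\circ$ when $\lambda_t=\lambda$, and it is always within $\sqrt r\lambda_t$ of $\Theta^\circ$ in Frobenius norm.

\emph{Step 2: one iteration.} Let $b=\lceil3/\mu^2\rceil$ and $q=(4b^2+2)r$. Split matrices of rank at most $q$ into pieces of rank at most $r$. Since $\chi=1$ and $N/(rd)$ is large, Lemma \ref{lem-dev} gives $\|\Lambda D\|_{(q)}\le\mu\nF D$ whenever $\rank D\le q$.

Put $D_t=\Theta^{(t)}-\Theta^\circ$ and $e_t=\nF{D_t}$. We prove by induction that
\begin{equation}\label{eq-inv}
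\rank D_t\le q,\qquad e_t\le b\sqrt r\lambda_t .
\end{equation}
This holds at $t=0$, because $e_0\le K+C_2\sqrt r\,\delta$. Suppose that it holds at $t$, and write $E_a=E_a(\Theta^{(t)})$. By \eqref{sys1},
\[
V:=K^{-1}(\hat\Upsilon-\hat\Gamma\Theta^{(t)}-R^\circ)=-K^{-1}\hat\Gamma(D_t-\TS),
\]
so $\|V\|_{(q)}\le2(e_t+\nF\TS)$. We have
\begin{align*}
Y^{(t)}-Y^\circ={}&(D_t+V)+(E_1V+VE_2+E_1VE_2)\\
&+K^{-1}\big[(E_1-E_1^\circ)R^\circ(I+E_2)+(I+E_1^\circ)R^\circ(E_2-E_2^\circ)\big].
\end{align*}
We bound the three terms in the norm $\|\cdot\|_{(q)}$. The operator $I-K^{-1}\Sigma$ has norm at most $1-20\mu$, so the first term is at most $(1-19\mu)e_t+2\nF\TS$. The second is at most $3\mu\|V\|_{(q)}$. By Lemma \ref{lem-thr}, the third is at most $16C_2\delta e_t/\lambda\le\mu e_t$. Therefore
\begin{equation}\label{eq-Y}
\|Y^{(t)}-Y^\circ\|_{(q)}\le(1-12\mu)e_t+3\nF\TS\le b\sqrt r\lambda_t,
\end{equation}
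where the last step uses $\nF\TS\le3\sqrt r\lambda/\mu$.

It follows that the singular value of $Y^{(t)}-Y^\circ$ with index $4b^2r$ is at most $\lambda_t/2$. Since $\sigma_{r+1}(Y^\circ)\le\lambda/2$, Weyl's inequality gives $\rank\Theta^{(t+1)}\le(4b^2+1)r$. Hence both $D_{t+1}$ and $\Theta^{(t+1)}-\eta_{\lambda_t}(Y^\circ)$ have rank at most $q$. Lemma \ref{lem-thr}, Step 1 and \eqref{eq-Y} now give
\begin{equation}\label{eq-contr}
e_{t+1}\le(1-11\mu)e_t+4\nF\TS+\sqrt r\lambda_t1_{\{\lambda_t>\lambda\}}.
\end{equation}
By the choice of $b$, this is at most $(1-\mu)b\sqrt r\lambda_t\le b\sqrt r\lambda_{t+1}$. This proves \eqref{eq-inv}.

\emph{Step 3: convergence.} We have $\lambda_t=\lambda$ for $t\ge(2\mu)^{-1}\log N$, and more than $\mu^{-1}\log N$ steps follow. So \eqref{eq-contr} gives $e_{T-1},e_T\le C\nF\TS+CN^{-10}$. If $r_2=0$, then \eqref{eq-Y} gives $\nop{Y^{(T-1)}-Y^\circ}\le\lambda/2$. Thus exactly $r_1$ singular values of $Y^{(T-1)}$ exceed $\lambda$.
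\end{proof}

We can now state the general result.

\begin{Theorem}\label{thm-main}
Fix $K\ge1$ and $\vartheta>0$. There are $C_0,C,d_0$ such that the following holds. Let Assumptions \ref{as-mom} and \ref{as-lip} be satisfied, and let $d\ge d_0$, $N\ge Crd$ and $\lambda=C_0\sqrt{d/N}$. Then there are an event $\Ev$ with $\Pb(\Ev)\ge1-e^{-2\log^2d}$ and a decomposition
\[
\hat\Theta-\Theta^*=G_1+G_2+G_3,\qquad G_1=\sum_{i=1}^N(\re w_i)\,\A\xi_i,
\]
with these properties.
\begin{enumerate}[\rm(i)]
\item For each real $H$ with $\nF H=1$ and each $t\ge1$,
\begin{align*}
\Pb\big(\Ev\cap\{|\ip H{G_1}|>C\sqrt{t/N}\}\big)&\le2e^{-t},\\
\Pb\big(\Ev\cap\{|\ip H{G_2}|>C\theta\sqrt{t/N}\}\big)&\le2e^{-t}.
\end{align*}
\item On $\Ev$ we have $\nF{G_3}\le C(\nF\TS+\theta/\sqrt N)$ and $\nF{\hat\Theta-\Theta^*}\le C\sqrt{rd/N}$.
\item If $r_2=0$, then $\rank\Theta^{(T)}=\rank\Theta^*$ on $\Ev$.
\end{enumerate}
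\end{Theorem}

\begin{proof}
Take $\Ev$ from Lemma \ref{lem-exp}. We have $G_1=\re\Delta_1$. Put $G_2=\sum_{j=2}^k\re\Delta_j$. Then, on $\Ev$,
\[
G_3=\re(\Theta^{(T)}-\Theta^\circ)+\re\Big(\Delta^\circ-\sum_{j\le k}\Delta_j\Big)-\TS .
\]
All claims follow from Lemmas \ref{lem-exp} and \ref{lem-alg}, since $N^{-10}\le\theta/\sqrt N$ and $\nF\TS\le C\sqrt r\,\delta$.
\end{proof}

\begin{Remark}
(i) The term $G_1$ is a weighted version of $N^{-1}\sum_i\A\xi_i$. This average is the first-order error of an oracle that is told the tangent space and solves the estimating equation on it. In every direction, the variance of $G_1$ exceeds that of the oracle by the factor $\varsigma^2\le1+\vartheta$.

(ii) No gap between large and small singular values is needed. Neither the ratio of the singular values nor the coherence of $\Theta^*$ enters the bounds, and $\Sigma^{-1}$ need not have any structure.

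(iii) The theorem concerns the estimator \eqref{eq-alg}. It makes no claim about stationary points of the real SCAD or MCP objective, for which \eqref{eq-zero} is not available.
\end{Remark}

\section{Consequences for errors-in-variables matrix regression}\label{sec-conse}

Consider model \eqref{eq-model} with independent $\operatorname{vec}(X_i)\sim\mathcal N(0,\Sigma_x)$ and $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2)$. For a known constant $K_0$, suppose that
\[
K_0^{-1}I\preceq\Sigma_x\preceq K_0I,\qquad\sigma_\epsilon\le K_0,\qquad\nF{\Theta^*}\le K_0,\qquad\rank\Theta^*\le r .
\]
The covariance $\Sigma_x$ is otherwise unknown. Constants in this section depend on $K_0$ and $\vartheta$. We treat two kinds of corruption.

\begin{enumerate}[(a)]
\item \emph{Additive noise.} We see $Z_i=X_i+W_i$, where $\operatorname{vec}(W_i)\sim\mathcal N(0,\Sigma_w)$ is independent of the rest and $\Sigma_w\preceq K_0I$ is known. The case $\Sigma_w=0$ is allowed. As in \cite{LW12}, set
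\[
\Gamma_iB=\ip{Z_i}BZ_i-\Sigma_wB,\qquad\Upsilon_i=y_iZ_i .
\]
\item \emph{Missing data.} Each entry of $X_i$ is missing independently with known probability $\rho\le1-K_0^{-1}$. We put zero in the missing positions, and multiply each observed entry by an independent uniform variable on $[0,1]$. This produces $b_i\odot X_i$, where the entries of $b_i$ are i.i.d. With $Z_i=2(1-\rho)^{-1}b_i\odot X_i$, set
\[
\Gamma_iB=\ip{Z_i}BZ_i-\frac{1+3\rho}4\,Z_i\odot Z_i\odot B,\qquad\Upsilon_i=y_iZ_i .
\]
\end{enumerate}
The uniform multipliers in (b) make $b_i$ a Lipschitz function of Gaussian variables. The entries of $b_i$ have mean $(1-\rho)/2$ and second moment $(1-\rho)/3$. So in both cases $\E\Gamma_i=\Sigma_x$ and $\E\Upsilon_i=\Sigma_x\Theta^*$.

\begin{Proposition}\label{prop-add}
In case {\rm(a)}, if $N\ge rd$, then Assumptions \ref{as-mom} and \ref{as-lip} hold with $K=K(K_0)$.
\end{Proposition}

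\begin{proof}
Products of sub-Gaussian variables are sub-exponential, which gives Assumption \ref{as-mom}. The array $(Z_i,y_i)_{i\le N}$ is a linear image of a standard Gaussian vector $g$ under a map of norm at most $C$. Let $\G$ be the event that $\|y\|_2^2\le CN$ and $\sum_i\ip{Z_i}B^2\le CN$ for all unit $B$ of rank at most $r$. The net argument of Lemma \ref{lem-dev} gives $\Pb(\G^c)\le e^{-d}$. Assumption \ref{as-lip} now follows from
\[
\sum_i|u_iv_i-u_i'v_i'|\le\|u\|_2\|v-v'\|_2+\|u-u'\|_2\|v'\|_2,
\]
with $u_i=\ip{Z_i}H$, and with $v_i=\ip{Z_i}B$ or $v_i=y_i$.
\end{proof}

\begin{Proposition}\label{prop-mis}
In case {\rm(b)}, if $N\ge rd\log^2d$, then Assumptions \ref{as-mom} and \ref{as-lip} hold with $K=K(K_0)$.
\end{Proposition}

\begin{proof}
Let $e$ range over the $d^2$ positions. Given $b_i$, the variable $\ip{Z_i}H$ is Gaussian with bounded variance. The term $\sum_eH_eB_eZ_{ie}^2$ has sub-exponential norm at most $C\sum_e|H_eB_e|\le C$. This gives Assumption \ref{as-mom}.

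Represent $b_{ie}$ as $(\Phi(g_{ie})-\rho)_+/(1-\rho)$, where $\Phi$ is the normal distribution function and the $g_{ie}$ are further coordinates of $g$. Then $X$, $y$ and $b$ are $C$-Lipschitz in $g$. Let $\G$ be the event that
\begin{equation}\label{eq-mult}
\sum_iu_i^2(1+X_{ie}^2)\le CN
\end{equation}
for every $e$ and for each of the choices $u_i=y_i$, $u_i=X_{ie}$ and $u_i=\ip{Z_i}B$, where $B$ is any unit matrix of rank at most $r$.

We first bound $\Pb(\G^c)$. With $\tau=C(\log^2d+\log N)$, all $X_{ie}^2$ are at most $\tau$ outside an event of probability $e^{-4\log^2d}$. Fix $e$ and one choice of $u$. By the Cauchy--Schwarz inequality, the $m$th moment of $u_i^2(1+X_{ie}^2)1_{\{X_{ie}^2\le\tau\}}$ is at most $C^mm!\,\tau^{m-2}$ for $m\ge2$. Bernstein's inequality then bounds the truncated sum by $C(N+\sqrt{Nt}+\tau t)$ with probability at least $1-e^{-t}$. Take $t=Crd$, so that $\tau t\le CN$. The square root of the sum is a seminorm in $B$. So a union bound over $e$ and over the net in Lemma \ref{lem-dev} gives $\Pb(\G^c)\le e^{-3\log^2d}$.

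Now let $g,g'\in\G$, and write
\[
b_i\odot X_i-b_i'\odot X_i'=b_i'\odot(X_i-X_i')+(b_i-b_i')\odot X_i .
\]
For $u$ as above, evaluated at $g$, the Cauchy--Schwarz inequality and \eqref{eq-mult} give
\begin{align*}
\sum_i|u_i|\,|\ip H{Z_i-Z_i'}|&\le C\Big(\|u\|_2+\max_e\Big(\sum_iu_i^2X_{ie}^2\Big)^{1/2}\Big)\|g-g'\|_2\\
&\le C\sqrt N\|g-g'\|_2 .
\end{align*}
The same holds with $g$ and $g'$ exchanged. Together with $\|y-y'\|_2\le C\|g-g'\|_2$, this handles the terms $\ip{Z_i}B\ip{Z_i}H$ and $y_i\ip{Z_i}H$. For the remaining term, use $\sum_e|H_eB_e|\le1$, the inequality
\[
|Z_{ie}^2-Z_{ie}'^2|\le C(|X_{ie}|+|X_{ie}'|)|X_{ie}-X_{ie}'|+CX_{ie}^2|b_{ie}-b_{ie}'|,
\]
and \eqref{eq-mult} with $u_i=X_{ie}$.
\end{proof}

In the next two corollaries we assume $d\ge d_0$ and $\lambda=C_0\sqrt{d/N}$. We also assume $N\ge Crd$ in case (a), and $N\ge rd\log^2d$ in case (b). Recall that $r_2$ counts the nonzero singular values below $\nu=3C_0\mu^{-1}\sqrt{d/N}$.

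\begin{Corollary}\label{cor-rate}
Fix $H$ with $\nF H=1$, matrices $U,V\in\R^{d\times q}$ with orthonormal columns, and $t\ge1$. Each of the following bounds holds with probability at least $1-e^{-2\log^2d}-4e^{-t}$:
\begin{align*}
|\ip H{\hat\Theta-\Theta^*}|&\le C\left(\sqrt{\frac tN}+\sqrt{\frac{r_2d}N}\right),\\
\nop{U^\top(\hat\Theta-\Theta^*)V}&\le C\left(\sqrt{\frac{q+t}N}+\sqrt{\frac{r_2d}N}\right).
\end{align*}
In particular, $\nop{\hat\Theta-\Theta^*}\le C\sqrt{(1+r_2)d/N}$ with probability at least $1-2e^{-2\log^2d}$.
\end{Corollary}

\begin{proof}
The first bound is Theorem \ref{thm-main}, with $\nF\TS\le\sqrt{r_2}\,\nu$ and $\theta\le c_2$. For the second, apply Theorem \ref{thm-main}(i) to $H=Uuv^\top V^\top$, where $u,v$ run over a $1/4$-net of the unit sphere of $\R^q$, and take a union bound. For the last claim, take $q=t=d$.
\end{proof}

\begin{Corollary}\label{cor-clt}
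Consider a sequence of problems with $d\to\infty$, $r=\rank\Theta^*$ and $\sigma_\epsilon\ge K_0^{-1}$. Let $\nF H=1$, and suppose that
\begin{equation}\label{eq-cltcond}
\sqrt{\frac{rd}N}+\frac{\sqrt{d/N}}{\sigma_r(\Theta^*)}=o(\nF{\Pi H}).
\end{equation}
With $v_H^2=\operatorname{Var}\ip{\A H}{\xi_1}$, we have
\[
\frac{\sqrt N\,\ip H{\hat\Theta-\Theta^*}}{\varsigma\,v_H}\ \Longrightarrow\ \mathcal N(0,1),\qquad1\le\varsigma^2\le1+\vartheta .
\]
For error-free covariates, $v_H^2=\sigma_\epsilon^2\ip H{(\Pi\Sigma_x\Pi)^+H}$, which is the Cram\'er--Rao bound on the manifold of matrices of rank $r$.
\end{Corollary}

\begin{proof}
By \eqref{eq-cltcond}, eventually $r_2=0$ and $\theta=o(\nF{\Pi H})$. Conditioning on everything except $\epsilon_1$ gives
\[
v_H^2\ge\sigma_\epsilon^2\,\E\ip{\A H}{Z_1}^2\ge c\nF{\Pi H}^2 .
\]
The third absolute moment of $\ip{\A H}{\xi_1}$ is at most $C\nF{\Pi H}^3$, and $|w_i|\le C/N$. So Lyapunov's theorem applies to $\ip H{G_1}$. By Theorem \ref{thm-main}, $\ip H{G_2+G_3}=O_{\Pb}(\theta/\sqrt N)$, which is negligible. Without errors in the covariates, $\xi_1=\epsilon_1X_1$ and $\A\Sigma_x\A=\A$, which gives the formula for $v_H$.
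\end{proof}

We turn to lower bounds. They are stated for error-free covariates. They also apply to (a) and (b), because either corruption can be simulated from clean data. Part (i) is a standard packing argument. Parts (ii) and (iii) hide a perturbation in the design covariance, an idea used for sparse vectors by Cai and Guo \cite{CG}.

\begin{Theorem}\label{thm-lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $N\ge rd$. Consider the models with $\nop{\Sigma_x-I}\le1/2$, $1/2\le\sigma_\epsilon\le1$, $\nF{\Theta^*}\le1$ and $\rank\Theta^*=r$. In each case below, every estimator $\check\Theta$ incurs the stated error with probability at least $1/4$ in some such model.
\begin{enumerate}[\rm(i)]
\item If $r\le d/2$, then among models with $\sigma_r(\Theta^*)\ge1/(2\sqrt r)$,
\[
\nF{\check\Theta-\Theta^*}\ge c\sqrt{rd/N}\qquad\text{and}\qquad\nop{\check\Theta-\Theta^*}\ge c\sqrt{d/N}.
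\]
\item If $r=2$, then among models with $\sigma_r(\Theta^*)\ge c\sqrt{d/N}$,
\[
|\check\Theta_{dd}-\Theta^*_{dd}|\ge c\,d/N .
\]
\item If $2\le r\le\sqrt d$ and $N\le r^2d$, then among models with $\sigma_r(\Theta^*)\ge c\sqrt{d/N}$,
\[
\nop{\check\Theta-\Theta^*}\ge c\,rd/N .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $a>0$ be a small absolute constant.

(i) Take $\Sigma_x=I$ and $\sigma_\epsilon=1$. Let the first $r$ rows of $\Theta^*$ be $(I_r/(2\sqrt r),\,F)$ and the other rows be zero, where $F$ has entries $\pm a/\sqrt N$. The Varshamov--Gilbert lemma gives $2^{r(d-r)/8}$ choices of $F$ at mutual distance at least $a\sqrt{r(d-r)/(2N)}$. Each model has Kullback--Leibler divergence $a^2r(d-r)/2$ from the model with $F=0$. Fano's inequality gives the Frobenius bound for the first $r$ rows. Dividing by $\sqrt r$ gives the spectral bound.

The other two parts share a construction. Let $m=\lfloor d/2\rfloor$, $q=r-1$ and $\beta^2=aqm/N$. Place $\zeta=UV^\top/\sqrt q$ in the upper left $m\times m$ block, where $U,V$ are independent uniform $m\times q$ matrices with orthonormal columns. Let $\omega$ be a fixed matrix of rank one and unit norm in the lower right $m\times m$ block. With independent standard Gaussian scalars $e_i$ and matrices $X_i^0$, set
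\[
X_i=X_i^0+\beta\big(e_i+\ip\omega{X_i^0}\big)\zeta .
\]
The covariance of $X_i$ is within $\beta+2\beta^2\le1/2$ of the identity. We have $\ip{\zeta-\beta\omega}{X_i}=\beta e_i+\ip\zeta{X_i^0}$, and the pair formed by this variable and $e_i$ is independent of the part of $X_i$ orthogonal to $\zeta$. So the regression of $e_i$ on $X_i$ has noise variance $1/(1+\beta^2)$ and coefficient
\begin{equation}\label{eq-coef}
\frac\beta{1+\beta^2}\zeta-\frac{\beta^2}{1+\beta^2}\omega .
\end{equation}

Let $P_\omega$ be the law of $(X_i,e_i)_{i\le N}$, averaged over $\zeta$, and let $P_0$ be the law for $\beta=0$. Given the $e_i$ and the lower right blocks, the construction is a Gaussian mean shift. Therefore, with $\zeta'$ an independent copy of $\zeta$,
\[
\E_{P_0}\Big(\frac{dP_\omega}{dP_0}\Big)^2=\E\big(1-4\beta^2\ip\zeta{\zeta'}\big)^{-N/2}\le\E e^{4N\beta^2|\ip\zeta{\zeta'}|}\le\Big(\E e^{2am\nF{U^\top U'}^2}\Big)^2 .
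\]
The last step uses $2q|\ip\zeta{\zeta'}|\le\nF{U^\top U'}^2+\nF{V^\top V'}^2$.

Concentration on the special orthogonal group \cite[Chapter 5]{Meckes} gives $\E e^{\ip F{U^\top U'}}\le e^{C\nF F^2/m}$ for every $q\times q$ matrix $F$. Average this over $F$ with independent $\mathcal N(0,4am)$ entries. We get $\E e^{2am\nF{U^\top U'}^2}\le(1-8Ca)^{-q^2/2}$, and hence
\begin{equation}\label{eq-chi}
\E_{P_0}(dP_\omega/dP_0)^2\le e^{Caq^2}.
\end{equation}

(ii) Here $q=1$. Let $\omega$ be plus or minus the matrix unit at position $(d,d)$, and put $y_i=e_i+(X_i)_{dd}/2$. By \eqref{eq-coef}, $\Theta^*_{dd}=\frac12\mp\beta^2/(1+\beta^2)$, and both nonzero singular values are at least $\beta/2$. By \eqref{eq-chi}, the two mixtures are within total variation distance $1/2$ of each other when $a$ is small. So the error is at least $\beta^2/2$ with probability at least $1/4$ in one of the models.

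(iii) Put $y_i=e_i$. Let the last row of $\omega$ range over a $1/2$-separated set of $2^{m-1}$ unit vectors, the other rows being zero. The nonzero singular values of \eqref{eq-coef} are at least $\min\{\beta/\sqrt q,\beta^2\}/2$. This is at least $c\sqrt{d/N}$, because $N\le r^2d$. By \eqref{eq-chi}, each $P_\omega$ has divergence at most $Caq^2\le Cad$ from $P_0$. For small $a$, Fano's inequality shows that the last row is estimated with error at least $\beta^2/8$, with probability at least $1/2$.
\end{proof}

\begin{Remark}
(i) Let $N=o(d^2)$, so that $d/N\gg N^{-1/2}$. By Corollary \ref{cor-rate} and Theorem \ref{thm-lower}(ii), the rate $N^{-1/2}$ is attainable when the nonzero singular values exceed $C\sqrt{d/N}$, and it is not attainable when they are only known to exceed $c\sqrt{d/N}$. Part (iii) gives the same transition in spectral norm when $r\le\sqrt d$ and $N=o(r^2d)$.

(ii) In Corollary \ref{cor-rate}, let $U$ and $V$ span the singular subspaces of $\TL$. The bound becomes $\sqrt{r_1/N}+\sqrt{r_2d/N}$. This is a valid form of \eqref{eq-claim}. It holds for the compressed error in spectral norm, whereas Theorem \ref{thm-lower}(i) rules it out for the full error.

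(iii) Corollary \ref{cor-clt} gives confidence intervals without an estimate of $v_H$. Split the sample into a fixed number of equal groups, each meeting the sample size condition, and compute $\ip H{\hat\Theta}$ on each group. Student's interval from these values then has asymptotically exact coverage.
\end{Remark}

\section{Conclusion}\label{sec-con}

For well-conditioned Gaussian designs with unknown covariance and a coefficient matrix of bounded Frobenius norm, singular values above a constant multiple of $\sqrt{d/N}$ give an oracle property in polynomial time. Order $rd$ observations suffice with additive noise, and order $rd\log^2d$ with missing entries. When $N=o(d^2)$, the threshold is optimal up to a constant. We have not shown that the term involving $r_2$ in \eqref{eq-intro} is optimal, or that the logarithmic factor for missing data is necessary. The tuning also requires the bound $K_0$, and a data-driven choice is left open.

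\begin{thebibliography}{99}\small
\bibitem{CG} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 2017.
\bibitem{CLR} T. T. Cai, T. Liang and A. Rakhlin. Geometric inference for general high-dimensional linear inverse problems. \emph{Ann. Statist.} 44, 2016.
\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{CK} A. Carpentier and A. K. H. Kim. An iterative hard thresholding estimator for low rank matrix recovery with explicit limiting distribution. \emph{Statist. Sinica} 28, 2018.
\bibitem{CCDV} F. Castella, P. Chartier, S. Descombes and G. Vilmart. Splitting methods with complex times for parabolic equations. \emph{BIT} 49, 2009.
\bibitem{CFMY} Y. Chen, J. Fan, C. Ma and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.
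\bibitem{FL} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 2001.
\bibitem{GHG} H. Gui, J. Han and Q. Gu. Towards faster rates and oracle property for low-rank matrix estimation. \emph{ICML}, 2016.
\bibitem{JM} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{KZ} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021.
\bibitem{Lewis} A. S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.} 2, 1995.
\bibitem{LiWu} X. Li and D. Wu. Low-rank matrix recovery via nonconvex optimization methods with application to errors-in-variables matrix regression. arXiv:2412.16263, 2024.
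\bibitem{LW12} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
\bibitem{LW17} P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2017.
\bibitem{MZ} A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
\bibitem{Meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{NW} S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} 39, 2011.
\bibitem{Nest} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NS} S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. \emph{J. Amer. Statist. Assoc.} 97, 2002.
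\bibitem{PWLL} L. Peng, Y. Wang, X. Liu and H. Lian. Online inference of generalized high-dimensional trace regression with streaming data. arXiv:2612.04897, 2026.
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52, 2010.
\bibitem{Stef} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.
\bibitem{Sz} G. Szeg\H{o}. \"Uber eine Eigenschaft der Exponentialreihe. \emph{Sitzungsber. Berl. Math. Ges.} 23, 1924.
\bibitem{WLZ} Z. Wang, H. Liu and T. Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.} 42, 2014.
\bibitem{Xia14} D. Xia. Optimal Schatten-$q$ and Ky-Fan-$k$ norm rate of low rank matrix estimation. arXiv:1403.6499, 2014.
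\bibitem{Xia19} D. Xia. Confidence region of singular subspaces for low-rank matrix regression. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{XY} D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. \emph{J. R. Stat. Soc. Ser. B} 83, 2021.
\bibitem{YN} Y. Yi and M. Neykov. A new perspective on debiasing linear regressions. arXiv:2104.03464, 2021.
\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 2010.
\end{thebibliography}

\end{document}
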